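\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}

\begin{document}
\title{A Short Proof of the Concave-Hull Theorem for Secure Block Source Coding with Sequential Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghourchian, Stavrou, Oechtering and Skoglund determined which \emph{cumulative rate distribution functions} (CRDFs) allow a sequential encoder and a non-causal decoder to meet an average distortion level under a \emph{cumulative leakage function} (CLF).
Their criterion integrates the distortion-rate function along the slope of a concave hull.
We give a short proof of this theorem under its original hypotheses: an independent and identically distributed (IID) source with finite support, a bounded distortion-rate function, and right-continuous rate and leakage profiles.
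The converse writes the distortion-rate function as a mixture of hinge functions, bounds each hinge by a single cut in time, and ends with monotone convergence.
The achievability uses a first-in first-out buffer.
We also deduce their lossless criterion for vanishing symbol error.
For vanishing block error, it is necessary, and it is sufficient after an arbitrarily small relaxation of the profiles, which cannot in general be omitted.
\end{abstract}

\begin{IEEEkeywords}
Source coding, sequential encoding, information leakage, concave hull, cut-set bound.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} this paper, we revisit the source coding problem of Ghourchian, Stavrou, Oechtering and Skoglund \cite{GSOS}.
An IID sequence arrives in $k$ sub-blocks, a message is sent after each of them, and the decoder waits for the last message.
A function $G$ of normalized time prescribes the sizes of the messages, and a function $L$ limits what the messages sent so far may reveal.
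The main theorem of \cite{GSOS}, Theorem~2 there, concerns sources with finite support and a bounded distortion-rate function $D$.
It states that the least distortion attainable for all $k$ is $\int_0^1 D(r(\alpha))\ud\alpha$, where $r$ is the slope of the concave hull of an effective rate profile formed from $G$ and $L$.

Most of the original proof is spent on the converse.
Rates are extracted from the sub-blocks, sorted, and raised to a prescribed total.
The majorization inequality then compares them with the slopes of a concave hull that depends on $k$.
Finally, a minimax formula and a subsequence argument are used to show that these slopes converge almost everywhere as $k\to\infty$.

We show that the sorting, the $k$-dependent hulls and the convergence of slopes can all be removed.
When $D$ is a \emph{hinge} $R\mapsto\max\{0,c-R\}$, the best single cut in time already gives a tight converse, and the bound is explicit in $G$ and $L$.
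Up to a constant, every $D$ as above is a positive mixture of hinges, so we choose a separate cut for each hinge and integrate.
Doubling $k$ only adds cuts, and hence the limit in $k$ is monotone.
The concave hull enters the converse once, through the fact that a line lies above a function if and only if it lies above its hull.
The only coding theorem needed is Shannon's, for a single block, and no lemma of \cite{GSOS} is assumed.

\emph{\bf Literature Review}:
The single-block theory is due to Shannon \cite{Shannon59}; see also \cite{Cover06,PW}.
The sequential problem was posed without leakage in \cite{ITW} and with leakage in \cite{GSOS}.
Ghourchian, Oechtering and Skoglund later studied it over a wiretap channel \cite{GOS}.
Their converse has the same four steps as that of \cite{GSOS} and refers to \cite{GSOS} for the last two.
We know of no other proof of the theorem.

Several of our ingredients come from earlier work.
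Decomposing a convex function into hinges is a classical way to prove majorization inequalities, associated with Hardy, Littlewood and P\'olya \cite{HLP} and Karamata \cite{Karamata}; see \cite{Marshall}.
The optimality of the concave hull in discrete allocation problems with nested constraints is Veinott's taut-string solution \cite{Veinott}, surveyed in \cite{AS}.
From \cite{GSOS} we keep the two information inequalities of the first step of the converse, in a per-symbol form, and the coding strategy of allocating rate along the hull and delaying bits.
A buffer replaces the inductive rate splitting used there.
The concave conjugate in our Lemma~\ref{lem:hull} also appears in \cite{GSOS}, as a tool for the convergence of slopes.
Our contribution is to apply the hinge decomposition directly to the information inequalities, before any hull is formed or any limit is taken.

Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:results} states the results.
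They are proved in Section~\ref{sec:proofs} with the help of two lemmas, which are proved in Section~\ref{sec:lemmas}.
Section~\ref{sec:conclusions} concludes.

\emph{Notations}:
We write $x^+=\max\{0,x\}$, $X_a^b=(X_a,\ldots,X_b)$ and $X^b=X_1^b$; the sequence is empty if $b<a$.
Information is measured in bits.
Throughout, $N=nk$.

\section{Problem Statement and Definitions}\label{sec:problem}
The model is that of \cite{GSOS}.
The source symbols $X_1,X_2,\ldots$ are independent copies of $X$, whose probability mass function (PMF) $p$ has finite support $\mathcal X$.
The distortion function is $d\colon\mathcal X\times\hat{\mathcal X}\to[0,\infty]$, where $\hat{\mathcal X}$ may be infinite.
It is extended to sequences by averaging over the symbols.

\begin{definition}[CRDF and CLF]
A \emph{regular cumulative function} is a non-decreasing, right-continuous map $[0,1]\to[0,\infty)$ that vanishes at $0$.
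The CRDF $G$ and the CLF $L$ are two such functions.
\end{definition}

\begin{definition}[Secure sequential codes]\label{def:code}
A \emph{$(G,k,n)$-code} has messages $M_i=\varphi_i(X^{in})$, $i=1,\ldots,k$, and a reconstruction $\hat X^N=\psi(M^k)$, where $M_i$ is a string of $\lfloor N(G(\frac ik)-G(\frac{i-1}k))\rfloor$ bits.
It is \emph{$L$-secure} if
\[
 I(X^{jn};M^j)\le NL(j/k),\qquad j=1,\ldots,k.
\]
\end{definition}

\begin{definition}[Achievable CRDF]
The CRDF $G$ is \emph{achievable given $L$ with distortion level $\bar d$} if, for every $k\ge1$, there are $L$-secure $(G,k,n)$-codes, $n\ge1$, with $\limsup_{n\to\infty}\E[d(X^N,\hat X^N)]\le\bar d$.
It is \emph{losslessly achievable given $L$} if the same holds with $\Pr\{\hat X^N\ne X^N\}\to0$ in place of the distortion constraint.
\end{definition}

\begin{definition}[Effective CRDF and its concave hull]\label{def:eff}
The \emph{effective CRDF}, denoted by $G^{\rm eff}$ in \cite{GSOS}, is
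\[
 F(\alpha):=(G(\alpha)-s)^+,\qquad s:=\sup_{\beta\in[0,1]}\big(G(\beta)-L(\beta)\big).
\]
Its \emph{concave hull} $\hat F$ is the least concave function on $[0,1]$ with $\hat F\ge F$.
We write $r$ for the right derivative of $\hat F$ on $(0,1)$, which equals $\mathrm d\hat F/\mathrm d\alpha$ almost everywhere.
\end{definition}

Since $0\le s\le G(1)$, the function $F$ is a regular cumulative function with $F(1)=G(1)-s$.
Its increments are at most those of $G$, and $F\le L$ because $G-s\le L$.

\begin{definition}[Distortion-rate function]\label{def:D}
For $R\ge0$,
\[
 D(R):=\inf\big\{\E[d(X,\hat X)]\colon I(X;\hat X)\le R\big\}.
\]
\end{definition}

Thus $D$ is bounded if and only if $D(0)=\inf_{\hat x}\E[d(X,\hat x)]$ is finite.
In that case we use two classical facts, on which \cite{GSOS} also relies.

\begin{remark}\label{rem:D}
The function $D$ is non-increasing, convex and continuous on $[0,\infty)$.\footnote{Only continuity at $0$ does not follow from convexity. Let $I(X;\hat X)\le R$, let $q$ be the conditional PMF of $X$ given $\hat X$, and put $\eta=\|q-p\|_1/\min_x p(x)$. Then $q\ge(1-\eta)^+p$, so $\E[d(X,\hat X)]\ge(1-\E[\eta])D(0)$. By Pinsker's inequality, $\E[\eta]\le\sqrt{2R\ln2}/\min_x p(x)$, which vanishes as $R\to0$.}
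For $R\ge H(X)$ it has a constant value, denoted by $D(\infty)$.
\end{remark}

\begin{remark}\label{rem:Shannon}
Shannon's theorem states that, if $R>R'\ge0$ and $\epsilon>0$, then for all large $n$ one can describe $X^n$ by at most $nR$ bits with expected distortion at most $D(R')+\epsilon$.
As $D(0)<\infty$, this holds for general $\hat{\mathcal X}$ and $[0,\infty]$-valued $d$ \cite[Ch.~25]{PW}.
Hence, for integers $a_n\ge0$ with $a_n/n\to\rho$, there are $a_n$-bit descriptions of $X^n$ with $\limsup_n\E[d(X^n,\hat X^n)]\le D(\rho)$.
Indeed, for $\rho>0$ let $R'\uparrow\rho$ and $\epsilon\downarrow0$, and for $\rho=0$ use constant reconstructions.
\end{remark}

\section{Main Results}\label{sec:results}
The following is the theorem to be proved.

\begin{theorem}[Lossy compression {\cite[Theorem 2]{GSOS}}]\label{thm:main}
Let the source be IID with finite support, and let $D$ be bounded.
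A CRDF $G$ is achievable given a CLF $L$ with distortion level $\bar d$ if and only if
\begin{equation}\label{eq:main}
 \int_0^1D(r(\alpha))\ud\alpha\le\bar d.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof-main}.
\end{IEEEproof}

To see the idea, suppose that we try to convey $c\ge0$ bits about every source symbol, and cut the time axis at $\alpha$.
The messages after the cut have total rate $G(1)-G(\alpha)$.
They must carry rate $(1-\alpha)c$, because the earlier messages say nothing about the later symbols.
They must also carry rate $c-L(\alpha)$, because the earlier messages reveal at most $L(\alpha)$ in total.
The \emph{deficit} at the cut is therefore
\begin{equation}\label{eq:deficit}
 \delta(c,\alpha):=\max\{(1-\alpha)c,\;c-L(\alpha)\}-\big(G(1)-G(\alpha)\big).
\end{equation}
The largest deficits, over the ends of the sub-blocks and over all times, are
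\[
 \Delta_k(c):=\max_{0\le j\le k}\delta(c,j/k),\qquad
 \Delta(c):=\sup_{\alpha\in[0,1]}\delta(c,\alpha).
\]
Both are non-negative, as $\delta(c,1)\ge0$.
The proof shows that the integral in \eqref{eq:main} is $D(\infty)$ plus a mixture of the deficits $\Delta(c)$, weighted by the second derivative of $D$.

\begin{example}[Erasure and log-loss distortions]
In both examples of \cite{GSOS}, the erasure distortion for a fair bit and the log-loss distortion, $D$ is the single hinge $(H(X)-R)^+$.
By Lemma~\ref{lem:hull}, condition \eqref{eq:main} becomes $\Delta(H(X))\le\bar d$.
In \cite{GSOS} the hinge case is derived from the general theorem, whereas our converse runs in the opposite direction.
\end{example}

The lossless criterion of \cite[Theorem 1]{GSOS} is
\begin{equation}\label{eq:lossless}
 G(1)-G(\alpha)\ge\max\{(1-\alpha)H(X),\;H(X)-L(\alpha)\},\qquad\forall\alpha\in[0,1],
\end{equation}
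which says that $\Delta(H(X))=0$.

\begin{corollary}[Lossless compression]\label{cor:lossless}
Let the source be IID with finite support, and let $G$ be a CRDF and $L$ a CLF.
\begin{enumerate}
\item Condition \eqref{eq:lossless} holds if and only if $G$ is achievable given $L$ with Hamming distortion level $0$.
In particular, it is necessary for lossless achievability.
\item If \eqref{eq:lossless} holds, then $(1+\epsilon)G$ is losslessly achievable given $(1+\epsilon)L$ for every $\epsilon>0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:proof-lossless}.
\end{IEEEproof}

\begin{remark}
In \cite[Theorem 1]{GSOS} the second assertion is stated with $\epsilon=0$.
That version fails on the boundary, for the familiar reason that rate exactly $H(X)$ does not give vanishing block error.
Let $p$ be non-uniform on its support and $G(\alpha)=L(\alpha)=\alpha H(X)$, so that \eqref{eq:lossless} holds.
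For $k=1$, at most $2^{nH(X)}$ sequences are decoded correctly.
Their total probability is at most
\[
 \Pr\big\{-\log p(X^n)<nH(X)+n^{1/4}\big\}+2^{-n^{1/4}},
\]
which tends to $1/2$ by the central limit theorem.
Theorem~\ref{thm:main} is not affected and includes the case of equality in \eqref{eq:main}.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

\textbf{Converse}:
Take any $L$-secure $(G,k,n)$-code and put $u_t:=I(X_t;M^k)$.
For $0\le j\le k$ and $0\le m\le N$,
\begin{equation}\label{eq:cut}
 \sum_{t=m+1}^Nu_t
 \stackrel{(a)}{\le}I(X_{m+1}^N;M^k)
 \stackrel{(b)}{\le}I(X_{m+1}^N;M^j)+N\big(G(1)-G(j/k)\big),
\end{equation}
where $(a)$ holds because the source symbols are independent, and $(b)$ because $M_{j+1}^k$ has at most $N(G(1)-G(j/k))$ bits.
Since $M^j$ is a function of $X^{jn}$, the term $I(X_{m+1}^N;M^j)$ vanishes for $m=jn$, and it equals $I(X^{jn};M^j)\le NL(j/k)$ for $m=0$.
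Moreover, for every $c\ge0$,
\[
 \sum_{t=1}^N(c-u_t)^+\ge(N-m)c-\sum_{t=m+1}^Nu_t.
\]
Inserting \eqref{eq:cut} with these two values of $m$ bounds the left-hand side from below by $N\delta(c,j/k)$.
Maximizing over $j$, we get
\begin{equation}\label{eq:onehinge}
 \frac1N\sum_{t=1}^N(c-u_t)^+\ge\Delta_k(c).
\end{equation}

By Lemma~\ref{lem:hinge}, $D(R)=D(\infty)+\int(c-R)^+\mu(\mathrm dc)$ for a non-negative measure $\mu$.
Also, $\E[d(X_t,\hat X_t)]\ge D(u_t)$ by Definition~\ref{def:D}, because $I(X_t;\hat X_t)\le u_t$.
Hence, integrating \eqref{eq:onehinge} against $\mu$ gives
\begin{equation}\label{eq:finite}
 \E[d(X^N,\hat X^N)]\ge\frac1N\sum_{t=1}^ND(u_t)\ge D(\infty)+\int\Delta_k(c)\,\mu(\mathrm dc).
\end{equation}

The right-hand side does not depend on $n$.
So, if $G$ is achievable with distortion level $\bar d$, it is at most $\bar d$ for every $k$.
Let $k$ run through the powers of $2$.
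The grids $\{j/k\}$ are nested, contain $1$ and have a dense union, and $\delta(c,\cdot)$ is right-continuous.
Therefore $0\le\Delta_k(c)\uparrow\Delta(c)$ for every $c$, and
\[
 \bar d\stackrel{(a)}{\ge}D(\infty)+\int\Delta(c)\,\mu(\mathrm dc)
 \stackrel{(b)}{=}D(\infty)+\int\!\!\int_0^1(c-r(\alpha))^+\ud\alpha\,\mu(\mathrm dc)
 \stackrel{(c)}{=}\int_0^1D(r(\alpha))\ud\alpha,
\]
where $(a)$ is monotone convergence, $(b)$ is Lemma~\ref{lem:hull}, and $(c)$ follows from Tonelli's theorem and Lemma~\ref{lem:hinge}.

\textbf{Achievability}:
Assume \eqref{eq:main} and fix $k$.
For each $n$ and $j=0,\ldots,k$, define
\[
 B_j:=\sum_{i=1}^j\Big\lfloor N\Big(F\big(\tfrac ik\big)-F\big(\tfrac{i-1}k\big)\Big)\Big\rfloor,
 \qquad
 A_j:=\min\Big\{B_k,\;\big\lfloor N\hat F\big(\tfrac jk\big)\big\rfloor\Big\}.
\]
By the end of sub-block $j$, a buffer will have received $A_j$ bits and released $B_j$ bits.
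By Lemma~\ref{lem:hull}, $\hat F$ is non-decreasing and $\hat F(0)=0$, so both sequences are non-decreasing and start at $0$.
Since $B_j$ is an integer with $B_j\le NF(j/k)\le N\hat F(j/k)$, we have $B_j\le A_j$ for all $j$, and $A_k=B_k$.

Describe sub-block $i$ by $A_i-A_{i-1}$ bits, and concatenate the descriptions in order.
Let $M_i$ consist of bits $B_{i-1}+1,\ldots,B_i$ of the resulting string.
For every $n$, this is an $L$-secure $(G,k,n)$-code:
\begin{itemize}
\item $M_i$ is a function of $X^{in}$, because $B_i\le A_i$.
\item $M_i$ can be padded with zeros to the length in Definition~\ref{def:code}, because the increments of $F$ are at most those of $G$.
\item $I(X^{jn};M^j)\le B_j\le NF(j/k)\le NL(j/k)$.
\end{itemize}
As $A_k=B_k$, the decoder receives every description in full.

It remains to choose the descriptions.
As $n\to\infty$, we have $B_k/N\to F(1)=\hat F(1)$, so $A_j/N\to\hat F(j/k)$.
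By Lemma~\ref{lem:hull},
\[
 \frac{A_i-A_{i-1}}n\longrightarrow\rho_i:=k\int_{(i-1)/k}^{i/k}r(\alpha)\ud\alpha.
\]
With the descriptions of Remark~\ref{rem:Shannon}, Jensen's inequality gives
\[
 \limsup_{n\to\infty}\E[d(X^N,\hat X^N)]\le\frac1k\sum_{i=1}^kD(\rho_i)\le\int_0^1D(r(\alpha))\ud\alpha\le\bar d.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:lossless}}\label{sec:proof-lossless}
For the Hamming distortion, $D(R)=0$ if $R\ge H(X)$, and $D(R)>0$ otherwise by Fano's inequality.
Thus \eqref{eq:main} holds with $\bar d=0$ if and only if $r\ge H(X)$ almost everywhere.
By Lemma~\ref{lem:hull}, this is equivalent to $\Delta(H(X))=0$, which is \eqref{eq:lossless}.
The expected Hamming distortion is at most the block error probability, so the first assertion follows.

For the second, we may assume $H(X)>0$.
Multiplying $G$ and $L$ by $1+\epsilon$ multiplies $F$ and $r$ by the same factor.
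The buffer construction then has $\rho_i\ge(1+\epsilon)H(X)>H(X)$ for every $i$.
At such rates, indexing the typical sequences describes each sub-block with vanishing error probability \cite[Ch.~3]{Cover06}.
A union bound over the $k$ sub-blocks finishes the proof. \qed

\section{Useful Lemmas}\label{sec:lemmas}
The first lemma is the classical hinge decomposition.
The second evaluates the integral in \eqref{eq:main} for one hinge.

\begin{lemma}\label{lem:hinge}
If $D$ is bounded, there is a non-negative $\sigma$-finite measure $\mu$ on $(0,\infty)$ such that
\[
 D(R)=D(\infty)+\int(c-R)^+\,\mu(\mathrm dc),\qquad R\ge0.
\]
\end{lemma}
\begin{IEEEproof}
Let $D'$ be the right derivative of $D$.
By Remark~\ref{rem:D}, $-D'$ is finite, non-increasing and right-continuous on $(0,\infty)$, and it is eventually zero.
So $\mu((x,\infty)):=-D'(x)$, $x>0$, defines a $\sigma$-finite measure.
By the continuity of $D$ and Tonelli's theorem,
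\[
 D(R)-D(\infty)=\int_R^\infty\mu((x,\infty))\ud x=\int(c-R)^+\,\mu(\mathrm dc),
\]
as claimed.
\end{IEEEproof}

\begin{lemma}\label{lem:hull}
With $F$, $\hat F$ and $r$ as in Definition~\ref{def:eff}, we have $r\ge0$, $\hat F(1)=F(1)$, and $\hat F(\alpha)=\int_0^\alpha r(\beta)\ud\beta$ on $[0,1]$.
Moreover,
\[
 \int_0^1(c-r(\alpha))^+\ud\alpha=\Delta(c),\qquad c\ge0.
\]
\end{lemma}
\begin{IEEEproof}
By the definition of the hull, a line lies above $F$ if and only if it lies above $\hat F$.
The constant $F(1)$ is such a line, so $\hat F\le F(1)=\hat F(1)$.
Being concave with its maximum at $1$, the function $\hat F$ is non-decreasing and is continuous on $(0,1]$.
Since $F$ is bounded and tends to $0$ at $0$, for each $\epsilon>0$ some line $\epsilon+K\alpha$ also lies above $F$.
Hence $\hat F$ vanishes and is continuous at $0$.
A continuous concave function is the integral of its right derivative, which gives the first assertions.

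Now, with all suprema over $\alpha\in[0,1]$,
\begin{align*}
 \int_0^1(c-r(\beta))^+\ud\beta
 &\stackrel{(a)}{=}\sup_\alpha\int_\alpha^1(c-r(\beta))\ud\beta
 =c-F(1)+\sup_\alpha\big(\hat F(\alpha)-c\alpha\big)\\
 &\stackrel{(b)}{=}c-F(1)+\sup_\alpha\big(F(\alpha)-c\alpha\big)\\
 &\stackrel{(c)}{=}c-G(1)+\max\Big\{\sup_\alpha\big(G(\alpha)-c\alpha\big),\;s\Big\}
 \stackrel{(d)}{=}\Delta(c).
\end{align*}
Here $(a)$ holds because $c-r$ is non-decreasing;
$(b)$ holds because the same lines of slope $c$ lie above $F$ and above $\hat F$;
$(c)$ uses $F=\max\{G,s\}-s$, $F(1)=G(1)-s$ and $c\ge0$;
and $(d)$ follows from \eqref{eq:deficit} and $s=\sup_\alpha(G(\alpha)-L(\alpha))$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
We proved the concave-hull theorem of \cite{GSOS}, for IID sources with finite support and bounded distortion-rate function, from one cut-set inequality, two elementary facts about convex functions, and a buffer fed by Shannon's block codes.
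The proof also gives the lower bound \eqref{eq:finite}, valid for every $k$ and $n$.
It expresses the least achievable distortion as $D(\infty)+\int\Delta\ud\mu$, where $\mu$ depends only on the source and the distortion function, and $\Delta$ depends only on $G$ and $L$.

\end{document}
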